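# Three communities per node suffice: the cost of low cardinality in modularity maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-cardinality embeddings relax modularity maximization by giving each node a nonnegative unit vector with at most $k$ nonzero entries. We determine how much this cap costs. If the uncapped optimum is $1-\varepsilon$, the worst-case capped optimum is $1-\Theta(\sqrt\varepsilon)$ for $k=1$, $1-\Theta(\varepsilon\log(1/\varepsilon))$ for $k=2$, and $1-\Theta(\varepsilon)$ for every $k\ge3$, whatever the size of the network. The logarithm at $k=2$ has a topological cause. Beyond three, progress is slow: the cap multiplies $\varepsilon$ by a worst-case factor of $1+(4\pi^2+o(1))/\ln^2k$. The slow rate also occurs on typical sparse networks. On large random $d$-regular graphs the semidefinite relaxation has value $2\sqrt{d-1}/d$, and the capped optimum is this value times $\cos\big((1+o(1))\pi/\log_{d-1}k\big)$.

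## 1 Introduction

Modularity [3] scores a partition of a network by comparing the edge weight inside communities with its expectation under a null model. The Locale algorithm of Wang and Kolter [1] optimizes a continuous version, in which a node spreads a unit vector over at most $k$ communities. The case $k=1$ is the discrete problem. Removing the cap gives a completely positive program, which in turn relaxes to a semidefinite program (SDP).

The method is efficient because $k$ is small. On three small networks, Wang and Kolter found that $k=8$ comes within $10^{-4}$ of the SDP value. Their theoretical link to the convex programs, however, takes $k$ quadratic in the number of nodes. This leaves a basic question: *how many communities per node are needed before the cap stops mattering?*

In this paper, we answer the question at two levels of precision. If the distance from modularity one is to be preserved up to a constant factor, the answer is exactly three. If it is to be preserved up to a factor $1+\delta$, the answer is $\exp((2\pi+o(1))/\sqrt\delta)$. Both upper bounds come from a rounding procedure that does not look at the graph, and the matching lower bounds hold for every embedding.

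Our second contribution is the leading term of the loss on random regular graphs. It shows that no fixed cardinality reaches the SDP value on a large random cubic graph. It also shows that random $63$-regular graphs are within $0.1\%$ of the worst possible additive loss for large $k$.

## 2 Background and related work

**Notation.** A graph has symmetric weights $a_{ij}\ge0$, with loops allowed and no node of degree zero. Put $\mu_{ij}=a_{ij}/\sum_{i'j'}a_{i'j'}$ and $\nu_i=\sum_j\mu_{ij}$. An *embedding* $V$ gives each node a unit vector $v_i\in\mathbb R_+^r$, where $r$ is arbitrary. Its *cardinality* is the largest number of nonzero entries in any $v_i$. We write $\mathbf e_t$ for a basis vector and $c,C$ for positive constants that may change between lines. Throughout,
$$L=\ln k,\qquad \gamma(\sigma)=\frac{2\pi^2\sigma^2}{\cosh\sigma},\qquad \gamma^*=\max_\sigma\gamma(\sigma).$$

**Modularity maximization.** The objective of [1] is
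$$Q(V)=\sum_{ij}(\mu_{ij}-\nu_i\nu_j)\,v_i^Tv_j .$$
Let $Q_k$ be its maximum over embeddings of cardinality at most $k$, and $Q_\infty$ its maximum over all embeddings. Replacing the Gram matrix by any $X\succeq0$ with $X\ge0$ and unit diagonal gives $Q_{\rm SDP}\ge Q_\infty$.

The capped relaxation was proposed earlier by Zhang, Liu, Wen and Zhang [2]. They bound its distance from the planted partition in block models, but do not compare different caps. For the discrete problem, the best additive approximation we know of is the $0.3790$ of García-Soriano and Miyauchi [4], obtained by rounding the SDP. We know of no published rate for $Q_k\to Q_\infty$.

**Correlated sampling.** Shared randomness can round probability vectors to single labels so that close vectors usually agree [5], for example through exponential clocks [6]. Barak et al. [7] applied correlated sampling to nonnegative unit vectors, with a square-root loss. Our upper bound for $k=1$ is this known bound. Keeping $k$ samples and using the next one as a threshold comes from priority sampling [8]. Naor et al. [9] round to sets of size $k$ with $\ell_1$ stretch $O(\log k)$. We need to control squared Euclidean distance, which requires continuous weights.

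**Maps with constrained values.** Averaging over singular projections is a standard way to impose a constraint while controlling Dirichlet energy [10]. The logarithmic cost of a planar vortex is familiar from Ginzburg–Landau theory [11]. These ideas guide our treatment of $k=3$ and $k=2$. We also use the sine cutoff and the IMS localization formula from the theory of Schrödinger operators [12].

**Random regular graphs.** Friedman [13] proved that, for fixed $d\ge3$, the second adjacency eigenvalue of a random $d$-regular graph is at most $2\sqrt{d-1}+o(1)$ with high probability. This bounds its modularity; see [14]. Our embeddings of these graphs use the Alon–Boppana test vectors [15], and one of our lower bounds uses their analogue for Hamming balls [16]. Almost eigenvectors were studied through entropy in [17], and localized eigenvectors through the sparsity of small sets in [18]. We need a quantitative converse to the Alon–Boppana construction that allows communities of any size and limits only their overlap.

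## 3 Clock rounding and application to the cardinality constraint

In this section, we describe a procedure that lowers the cardinality of an embedding. We then show that its guarantees are optimal, first for small $k$ and then for large $k$.

### 3.1 Rounding with shared clocks

**The deficit.** Since the $v_i$ are unit vectors, the *deficit* $D(V)=1-Q(V)$ splits into an energy and a null-model term:
$$D(V)=\mathcal E(V)+\mathcal N(V),\qquad \mathcal E(V)=\frac12\sum_{ij}\mu_{ij}\|v_i-v_j\|^2,\qquad \mathcal N(V)=\Big\|\sum_i\nu_iv_i\Big\|^2 .$$
Write $D_k=1-Q_k$ and $D_\infty=1-Q_\infty$. Both lie in $(0,1]$.

**The procedure.** A *weight rule* is a locally Lipschitz function $W(T,T')$ on $(0,\infty)^2$ that is positive for $T<T'$ and zero otherwise.

> **Algorithm 1** Clock rounding
>
> 1. For each community $t$, draw an independent rate-one Poisson process $\Pi_t$ on $(0,\infty)$. All nodes share these processes.
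> 2. For a node with vector $v$, let each point $s\in\Pi_t$ ring at time $s/v_t^2$. Let $T_1<T_2<\cdots$ be the ring times and $t_1,t_2,\dots$ their communities.
> 3. Set $w_j=W(T_j,T_{k+1})$ for $j=1,\dots,k$.
> 4. Return $R(v)$, where $R(v)_t=\big(\sum_{j\le k:\,t_j=t}w_j^2\big)^{1/2}/\|w\|$.

The output is a nonnegative unit vector with at most $k$ nonzero entries. Only the first $k+1$ points of each process are needed.

**Proposition 1.** *Every weight rule satisfies $\mathbb E\,R(v)_t^2=v_t^2$. For nonnegative unit vectors $v,v'$, put $z=\frac12\|v-v'\|^2$. There are weight rules, depending only on $k$, such that*
$$\tfrac12\,\mathbb E\|R(v)-R(v')\|^2\le\begin{cases}C\sqrt z,&k=1,\\ Cz\ln(e/z),&k=2,\\ 36z,&k=3,\\ z+\min\{(4\pi^2+o(1))z,\ \gamma^*+o(1)\}/L^2,&k\to\infty.\end{cases}$$
*Here $C$ is absolute and the $o(1)$ terms depend only on $k$.*

The proof is in Appendix A. By Cauchy–Schwarz in each coordinate, the first assertion gives $\mathbb E\,R(v)^TR(v')\le v^Tv'$. Hence
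$$\mathbb E\,\mathcal N(R(V))\le\mathcal N(V),\tag{1}$$
and only the energy can increase in expectation.

### 3.2 One, two and three communities per node

Let $\Gamma_k(\varepsilon)$ be the supremum of $D_k$ over all graphs with $D_\infty\le\varepsilon$.

**Theorem 2.** *As $\varepsilon\to0$,*
$$\Gamma_1(\varepsilon)=\Theta(\sqrt\varepsilon),\qquad \Gamma_2(\varepsilon)=\Theta\big(\varepsilon\ln(1/\varepsilon)\big),\qquad \Gamma_k(\varepsilon)=\Theta(\varepsilon)\quad(k\ge3).$$
*Moreover, every graph satisfies $D_3\le36D_\infty$.*

The proof is in Appendix B. For intuition, note that Algorithm 1 is singular when the first $k+1$ clocks ring together. This event has codimension $k$, and the inverse squared distance to it is integrable exactly when $k\ge3$. The lower bounds show that the singularities cannot be avoided. With $k=1$, an embedding pays along the borders between communities. With $k=2$, it can smooth the borders, but it still pays where three communities meet.

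### 3.3 Increasing the cardinality

**Theorem 3.** *As $k\to\infty$,*
$$\sup_G\frac{D_k(G)}{D_\infty(G)}=1+\frac{4\pi^2+o(1)}{\ln^2k}.$$

The proof is in Appendix C. The constant has a simple interpretation. In a unit vector with $k$ nonzero entries, those far below $k^{-1/2}$ are negligible. The logarithms of the others lie in an interval of length about $L/2$, whose first Dirichlet eigenvalue is $4\pi^2/L^2$.

## 4 Results on random regular networks

The lower bounds above use specially built weighted graphs. In this section, we evaluate the relaxation on a uniformly random simple $d$-regular graph with $n$ nodes.

**Comparison to the semidefinite relaxation.** The uncapped problem asymptotically attains the SDP value, and the cap has an explicit cost.

**Theorem 4.** *Fix $d\ge3$ and let $\rho=2\sqrt{d-1}/d$. As $n\to\infty$, both $Q_\infty$ and $Q_{\rm SDP}$ tend to $\rho$ in probability. For every $\varepsilon>0$ and every fixed $k\ge k_0(d,\varepsilon)$, with probability tending to one,*
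$$\left|\,Q_k-\rho\Big(1-\frac{\pi^2\ln^2(d-1)}{2\ln^2k}\Big)\right|\le\frac{\varepsilon}{\ln^2k}.$$

The proof is in Appendix E. Since $Q_k$ is nondecreasing in $k$, every fixed cardinality, including $k=8$, stays a positive distance below the SDP value. The proof also identifies an embedding that is optimal to this precision: center one community at every node, supported on a ball with at most $k$ nodes.

**Comparison with the worst case.** The loss in Theorem 4 is $\gamma(\frac12\ln(d-1))/L^2$ to leading order. Proposition 1 and (1) bound the loss on every graph by $(\gamma^*+o(1))/L^2$. The maximum $\gamma^*=21.011\ldots$ occurs where $\sigma\tanh\sigma=2$, and $\gamma(\frac12\ln62)=21.011\ldots$ as well. Taking $d=63$ gives the following.

**Corollary 5.** *For all sufficiently large $k$,*
$$\frac{21.01}{\ln^2k}\le\sup_G\,\big(Q_\infty(G)-Q_k(G)\big)\le\frac{21.02}{\ln^2k}.$$

## 5 Conclusion

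Three communities per node preserve the modularity deficit up to a constant factor, and two do not. This supports the use of small cardinalities on strongly clustered networks. High accuracy is much more expensive: on large random regular graphs, additive error $\delta$ requires cardinality $\exp(\Theta(\delta^{-1/2}))$.

These results concern global optima, and do not say that coordinate ascent finds them. The large-$k$ formulas are asymptotic and should not be read as estimates at $k=8$. We have not determined the best constant for $k=3$.

## 6 Broader impact

This work is theoretical and uses no data. It does bear on how overlapping communities are interpreted. On a random graph with no planted structure, the optimal score keeps rising as $k$ grows. A gain from raising $k$ is therefore not, by itself, evidence that the members of a network belong to many groups.

## A Proof of Proposition 1

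By superposition, $(T_j)$ is a rate-one Poisson process. The marks $t_j$ are independent of it and of each other, with $\Pr(t_j=t)=v_t^2$. Since $w$ depends only on the times, $\mathbb E R(v)_t^2=v_t^2$.

**A general estimate.** For $\delta\ge0$, define a vector $y^\delta(v)$ indexed by the points of all the processes. Its entry at the $j$-th point to ring is $w_j/\max(\|w\|,\delta)$ for $j\le k$, and its other entries are zero. The vector $R(v)$ lists the norms of the blocks of $y^0(v)$, so
$$\|R(v)-R(v')\|\le\|y^0(v)-y^0(v')\|.$$
Let $J=(\partial w_j/\partial\ln T_l)_{j\le k,\,l\le k+1}$, which exists almost surely, and put
$$K_\delta=4\,\mathbb E\frac{\|J\|_F^2}{\max(\|w\|,\delta)^2}.$$
We claim that, if $\theta$ is the angle between $v$ and $v'$, then
$$\mathbb E\|y^\delta(v)-y^\delta(v')\|^2\le K_\delta\theta^2.\tag{2}$$

By almost sure continuity and bounded convergence, we may assume that $\delta>0$ and that $v,v'$ have positive entries. Move at unit speed along the great-circle arc between them. The weight of a point $s\in\Pi_t$ is $W(s/v_t^2,T_{k+1})$, so $y^\delta$ is Lipschitz along the arc for each realization.

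At any fixed position there are almost surely no ties, and $\ln T_j$ has derivative $-2\dot v_{t_j}/v_{t_j}$. Given the times, these derivatives are independent, with mean $-2v^T\dot v=0$ and variance $4$. Thus $\mathbb E\|\dot y^\delta\|^2\le K_\delta$. Cauchy–Schwarz and Fubini give (2).

Now suppose $\max(K_0,1)\le K<\infty$. By (2), $y^0$ maps the arc to a curve of length at most $\sqrt K\theta$ on the unit sphere of the Hilbert space of square-integrable random vectors. The angle $\Theta$ between its endpoints is at most this length. Concavity of the sine gives $\sin(\Theta/2)\le\sqrt K\sin(\theta/2)$, that is,
$$\mathbb E\|y^0(v)-y^0(v')\|^2\le K\|v-v'\|^2.\tag{3}$$

**(When $k\le3$)** Take $W(T,T')=\ln_+(T'/T)$, where $\ln_+=\max(\ln,0)$. Then $\|J\|_F^2=2k$. Up to order, the $w_j$ are independent standard exponentials.

For $k=3$, we have $\mathbb E\|w\|^{-2}\le3\,\mathbb E(w_1+w_2+w_3)^{-2}=3/2$. So $K_0\le36$, and (3) applies.

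For $k\le2$ and $0<\delta\le1$, integrating against the bounded density of the exponentials gives $K_\delta\le C/\delta$ if $k=1$, and $K_\delta\le C\ln(e/\delta)$ if $k=2$. Also $\mathbb E\|y^0-y^\delta\|^2\le\Pr(\|w\|<\delta)\le\delta^k$. Since $\theta^2\le Cz$, taking $\delta=\sqrt z$ in (2) proves both bounds.

**(When $k$ is large)** Let $a=L^{12}$, $b=k/10$ and $\Lambda=\ln(b/a)=(1-o(1))L$. Define
$$\phi(x)=\sqrt{2/\Lambda}\,\sin\frac{\pi(x-\ln a)}{\Lambda}\quad\text{on }[\ln a,\ln b],$$
and $\phi=0$ elsewhere. Take
$$\psi(T)=T^{-1/2}\phi(\ln T),\qquad W(T,T')=\big(\psi(T)+1/k\big)\min\{1,\ln_+(T'/T)\}.$$
Direct calculation gives
$$\int\psi^2\,dT=1,\qquad\int(T\psi')^2\,dT=\frac14+\frac{\pi^2}{\Lambda^2},\qquad\int\psi^4\,dT\le L^{-12}.$$

Let $g(v)$ have entry $\psi(T_j)$ at the $j$-th point to ring, for all $j\ge1$. By Campbell's formulas, $\|g\|^2$ has mean one and variance at most $L^{-12}$, and $\mathbb Ee^{-\lambda\|g\|^2}\le\exp(-\lambda+\lambda^2L^{-12}/2)$ for $\lambda\ge0$. By Chernoff bounds, the event
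$$\mathcal G=\{\|g\|^2\ge1-L^{-3},\ T_{k+1}>eb\}$$
fails with probability at most $e^{-L^6/2}+e^{-ck}$.

On $\mathcal G$, the vector $w$ equals $g$ plus a nonnegative vector of norm at most $k^{-1/2}$, and
$$\|J\|_F\le\Big(\sum_j(T_j\psi'(T_j))^2\Big)^{1/2}+\sqrt{2/k}.$$
So $\mathcal G$ contributes at most $1+4\pi^2/\Lambda^2+O(L^{-3})$ to $K_0$.

Off $\mathcal G$, use $\|J\|_F^2\le Ck$ and $k\|w\|\ge\min\{1,\ln(T_{k+1}/T_1)\}$. This minimum is below $x\le1$ with probability at most $x^k$, so its inverse fourth moment is bounded. By Cauchy–Schwarz, the contribution to $K_0$ is at most $Ck^3\Pr(\mathcal G^c)^{1/2}=o(L^{-3})$. Now (3) gives the bound with $4\pi^2$.

For the bound with $\gamma^*$, the variance estimate and the description of $w$ on $\mathcal G$ give $\mathbb E\|y^0-g\|^2=O(L^{-12})$. Put $\sigma_t=\ln(v_t/v_t')$, and sum over the $t$ with $v_tv_t'>0$:
$$\mathbb E\,g(v)^Tg(v')=\sum_tv_tv_t'\int\phi(x)\phi(x+2\sigma_t)\,dx\ge\sum_tv_tv_t'\Big(1-\frac{2\pi^2\sigma_t^2}{\Lambda^2}\Big).$$
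The inequality uses $\|\phi(\cdot+h)-\phi\|_2\le|h|\,\|\phi'\|_2$. Since $v_tv_t'=(v_t^2+v_t'^2)/(2\cosh\sigma_t)$, the right side is at least $v^Tv'-\gamma^*/\Lambda^2$. Replacing $g$ by $y^0$ costs $O(L^{-6})$. ∎

## B Proof of Theorem 2

The functions $\sqrt z$ and $z\ln(e/z)$ are increasing, concave and at least $z$ on $[0,1]$. The upper bounds therefore follow from Proposition 1, (1), Jensen's inequality and $D_k\le D_3$ for $k\ge3$. A graph consisting of $n$ disjoint equal loops has $D_k=D_\infty=1/n$, so $\Gamma_k(\varepsilon)\ge c\varepsilon$. It remains to prove the lower bounds for $k=1,2$.

**A lifted graph.** Take a base graph $(\mu,\nu)$, an embedding $V$ of it in $\mathbb R_+^r$, and an integer $N$. Let $\xi\in\{1,\dots,N\}^r$ be a uniformly random vector of labels, and let $\xi^x$ be its restriction to the support of $v_x$. The nodes of the *lift* are the possible pairs $(x,\xi^x)$. Its edge weights are the law of $((x,\xi^x),(y,\xi^y))$, where $(x,y)\sim\mu$ is independent of $\xi$.

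An embedding $U$ of the lift is thus a random embedding $u$ of the base in which $u_x$ depends only on $\xi^x$, and
$$D(U)=\mathbb E\,\mathcal E(u)+\Big\|\sum_x\nu_x\,\mathbb Eu_x\Big\|^2.\tag{4}$$
Choosing $u_x=\sum_\alpha(v_x)_\alpha\mathbf e_{(\alpha,\xi_\alpha)}$ shows that the lift has
$$D_\infty\le\mathcal E(V)+1/N.\tag{5}$$

**The base.** Let $M$ be a large power of two, and take the nearest-neighbor torus $\mathbb Z_{8M}^2$. Define $\theta:\mathbb Z_{8M}\to[0,\pi/2]$ to be $0$ within distance $M$ of $0$, to be $\pi/2$ within distance $M$ of $4M$, and to be linear in between. Set
$$v_x=(\cos\theta(x_1),\sin\theta(x_1))\otimes(\cos\theta(x_2),\sin\theta(x_2)),\qquad N=M^2.$$
By (5), the lift has $D_\infty\le C/M^2$.

Call $x,y$ *opposite* if, for some $i\in\{1,2\}$, $x_i$ is within $M$ of $0$ and $y_i$ is within $M$ of $4M$. Then $v_x,v_y$ have disjoint supports, so $u_x,u_y$ are independent. Put
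$$H=\sum_{\text{edges }xy}\|u_x-u_y\|^2,\qquad Y=\sum_{x,y\text{ opposite}}u_x^Tu_y.$$
By (4), independence and nonnegativity,
$$D(U)\ge c\,\mathbb E\big[H/M^2+Y/M^4\big].\tag{6}$$
We bound the bracket for every realization of $u$.

**(When $k=1$)** Suppose $H<M$. Then fewer than $M/2$ edges are cut. So $u$ is constant on all but at most $M/2$ vertical lines, and on some horizontal line. The constant vertical lines all have the value of that horizontal line, which gives $Y\ge M^4$. By (6), $D_1\ge c/M$.

**(When $k=2$)** Suppose $H\le c_0\ln M$, where $c_0$ is a small absolute constant. We show that $Y\ge M^3$.

For $s\le M$, let $u_x^s$ be the average of $u$ over $x+[-s,s]^2$. At frequency $\omega\in[-\pi,\pi]^2$, the Fourier multiplier of this average differs from one by at most $C\min(1,s^2|\omega|^2)$. Summing over powers of two, we have $\sum_ss^{-2}\min(1,s^4|\omega|^4)\le C|\omega|^2$. Parseval's identity gives
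$$\sum_ss^{-2}\sum_x\|u_x-u_x^s\|^2\le CH.$$
Hence some $s\in[M^{3/4},M]$ satisfies $\sum_x\|u_x-u_x^s\|^2\le Cc_0s^2$.

Along an edge, $u^s$ changes by at most $1/s$. Let $\Sigma$ be the set of nonnegative unit vectors with at most two nonzero entries. If some $u_x^s$ were farther than $1/10$ from $\Sigma$, then at least $cs^2$ nodes $y$ would have $\|u_y-u_y^s\|\ge1/20$. This is impossible for small $c_0$. So every $u_x^s$ is within $1/10$ of $\Sigma$. In particular, it has an entry at least $1/2$, and at most two entries above $1/10$.

Let $F_t$ be the union of the closed unit squares centered at the nodes $x\in[0,4M]^2$ with $(u_x^s)_t\ge1/2$. These sets cover $[0,4M]^2$. No point lies in three of them, since some $u_x^s$ would then have three entries at least $1/2-2/s$.

Lebesgue's covering theorem [19] states that, if finitely many closed sets cover a square and no point lies in three, then one of them meets two opposite sides. So there are nodes $x,y$ on opposite sides with $(u_x^s)^Tu_y^s\ge1/4$. Their averaging boxes consist of opposite nodes, and therefore $Y\ge(2s+1)^4/4\ge M^3$.

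By (6), $D_2\ge c\ln M/M^2$. Choosing $M$ of order $\varepsilon^{-1/2}$ completes both lower bounds. ∎

## C Proof of Theorem 3

The upper bound follows from Proposition 1 and (1). For the lower bound, we need an inequality for a single community.

Consider a graph without loops, and let $P_{xy}=\mu_{xy}/\nu_x$. Norms $\|f\|_s$ and inner products of functions on the nodes are taken with respect to $\nu$. For a real parameter $q>1$, put
$$p=\frac1{q+1},\qquad\sigma=\tfrac12\ln q,\qquad\rho=\frac{2\sqrt q}{q+1}=\frac1{\cosh\sigma},\qquad\kappa=\frac{\gamma(\sigma)}{L^2}.$$
For a set $S$ and a function $f\ge0$ with level sets $S_\tau=\{f>\tau\}$, define
$$\operatorname{exc}(S)=\sum_{\{x,y\}\subseteq S}\mu_{xy}-p\,\nu(S),\qquad\mathcal X(f)=\int_0^\infty2\tau\max\{\operatorname{exc}(S_\tau),0\}\,d\tau.$$

**Lemma 6.** *There is a sequence $\delta_k\to0$, depending only on $q$, such that for all large $k$ and every $f$ with values in $[0,1]$,*
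$$\langle f,Pf\rangle\le\big(\rho-(1-\delta_k)\kappa\big)\|f\|_2^2+\sqrt q\,\mathcal X(f)+\frac{\delta_k\kappa}{k}\,\nu(f>0).$$

The proof is in Appendix D. Fix $q$ and a large $k$.

**The base.** Take the hypercube $\{0,1\}^M$, and let $\mu,P,\mathcal E$ refer to it. Fix $p'\in(0,p)$. Flip each bit of $x$ independently with probability $p'$, conditioned on at most $pM$ flips, and let $(v_x)_\alpha^2$ be the probability of obtaining $\alpha$. Without the conditioning, adjacent vectors have inner product $2\sqrt{p'(1-p')}$. The conditioning changes this by $o(1)$ as $M\to\infty$. We can therefore fix $p'$ and $M$ so that $\mathcal E(V)$ is as close to $1-\rho$ as we wish.

Coordinate $\alpha$ of $V$ is supported on the Hamming ball of radius $pM$ about $\alpha$. Every subset $S$ of such a ball has $\operatorname{exc}(S)\le0$. Indeed, charging each edge to its endpoint farther from $\alpha$ charges each node at most $pM$ times.

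For small $\beta>0$, replace the weights by $\beta\mu+(1-\beta)\operatorname{diag}(\nu)$, and form the lift of Appendix B with $N\ge\beta^{-2}$. By (5), $D_\infty\le\beta(\mathcal E(V)+\beta)$. We claim that
$$\liminf_{\beta\to0}D_k/\beta\ge1-\rho+(1-2\delta_k)\kappa.\tag{7}$$

**Communities stay inside balls.** Let $U$ be an embedding of the lift with cardinality at most $k$. The right side of (7) is below one, so we may assume $D(U)\le\beta$. Then (4) gives $\mathbb E(u_x)_t\le2^M\sqrt\beta$ for all $x,t$. Put
$$f_t(x)=\max\{(u_x)_t-\beta^{1/4},0\},\qquad p_{xt}=\Pr(f_t(x)>0).$$
We have $p_{xt}\le2^M\beta^{1/4}$ by Markov's inequality, and $\sum_tp_{xt}\le k$.

Finner's inequality [20] states that, if events $A_x$ are determined by independent variables and each variable is used by at most $m$ events, then $\Pr(\bigcap_xA_x)\le\prod_x\Pr(A_x)^{1/m}$. Let $S$ be a set contained in none of the balls. Then $|S|\ge2$, and each label $\xi_\alpha$ is used by at most $|S|-1$ nodes of $S$. Hence
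$$\sum_t\Pr(f_t>0\text{ on }S)\le\sum_t\max_{x\in S}p_{xt}^{\,1+1/(|S|-1)}\le k|S|\,(2^M\beta^{1/4})^{1/(|S|-1)}.$$
This tends to zero with $\beta$, and the number of sets $S$ is fixed. So with probability $1-o(1)$, every $f_t$ is supported in a ball and has $\mathcal X(f_t)=0$.

On this event, sum Lemma 6 over $t$, using $\sum_t\|f_t\|_2^2\le1$ and $\sum_t\nu(f_t>0)\le k$. The truncation moves each $u_x$ by at most $\sqrt k\beta^{1/4}$, so
$$1-\mathcal E(u)\le\rho-(1-2\delta_k)\kappa+2\sqrt k\,\beta^{1/4}.$$
Together with (4), this proves (7).

Letting $\mathcal E(V)\to1-\rho$, we obtain
$$\sup_G\frac{D_k}{D_\infty}\ge1+\frac{(1-2\delta_k)\kappa}{1-\rho}=1+\frac{1-2\delta_k}{L^2}\cdot\frac{2\pi^2\sigma^2}{\cosh\sigma-1}.$$
This holds for each fixed $\sigma>0$ and all large $k$. The last fraction tends to $4\pi^2$ as $\sigma\to0$. ∎

## D Proof of Lemma 6

Order the nodes by increasing $f$, breaking ties arbitrarily. Orient each edge $x\to y$ toward its later endpoint. An edge lies inside $S_\tau$ exactly when its tail does. So for smooth $A,B$ vanishing at zero,
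$$\sum_{x\to y}\mu_{xy}\big(A(f_x)+B(f_y)\big)=\sum_x\nu_x\big(pA+(1-p)B\big)(f_x)+\int_0^\infty(A-B)'(\tau)\operatorname{exc}(S_\tau)\,d\tau.\tag{8}$$
We choose $A,B$ so that the left side bounds $\langle f,Pf\rangle=2\sum_{x\to y}\mu_{xy}f_xf_y$.

Fix $\lambda\in(0,1)$, and fix $b>0$ with $\lambda(1+4b)<1$. Implied constants below depend on $q,\lambda,b$. Let $g$ be a smooth compactly supported function with $g(x)=\tan x$ for $|x|\le\lambda(1+4b)\pi/2$. Put
$$\omega=2\pi\lambda/L,\qquad h(s)=\sigma\omega\,g\big(\omega(s+L/4)\big),\qquad\Psi(z)=z^2h(\ln z).$$
Then $h^{(j)}=O(L^{-j-1})$ for $j\le2$, and $K:=\sup|\Psi''|=O(1/L)$. For $z,z'\ge0$, Taylor's theorem and completing the square give
$$(z-z')^2-\Psi(z)+\Psi(z')\ge(1-K/2)(z-z')^2-\Psi'(z')(z-z')\ge-\frac{\Psi'(z')^2}{4-2K}.$$
With $z=\sqrt qf_x$ and $z'=f_y$, this rearranges to $2f_xf_y\le A(f_x)+B(f_y)$, where
$$A(z)=\sqrt q\,z^2\big(1-h(\ln z+\sigma)\big),\qquad B(z)=\frac1{\sqrt q}\Big(z^2+\Psi(z)+\frac{\Psi'(z)^2}{4-2K}\Big).$$

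We have $(A-B)'(z)=2z(\sqrt q-1/\sqrt q+O(1/L))$, which lies in $[0,2\sqrt qz]$ for large $k$. So the integral in (8) is at most $\sqrt q\,\mathcal X(f)$.

Next, $p\sqrt q=(1-p)/\sqrt q=\rho/2$. Writing $s=\ln z$, we get
$$pA(z)+(1-p)B(z)=\rho z^2-\frac\rho2z^2\big(\sigma h'(s)-h(s)^2+O(L^{-3})\big).$$
For $k^{-1/2-b}\le z\le1$, the identity $\tan'=1+\tan^2$ gives $\sigma h'-h^2=\sigma^2\omega^2$, and $\rho\sigma^2\omega^2/2=\lambda^2\kappa$. For smaller $z$, every term is $O(k^{-1-2b})$. Therefore
$$\langle f,Pf\rangle\le\big(\rho-\lambda^2\kappa+O(L^{-3})\big)\|f\|_2^2+\sqrt q\,\mathcal X(f)+O(k^{-1-2b})\,\nu(f>0).$$
Letting $\lambda\to1$ sufficiently slowly with $k$ proves the lemma. ∎

## E Proof of Theorem 4

Use the notation of Appendix C with $q=d-1$. Constants now depend on $d$. If $m(S)$ counts the edges inside $S$, then $\operatorname{exc}(S)=(m(S)-|S|)/(dn)$. Our goal is $Q_k=\rho-(1+o(1))\kappa$.

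**Properties of the graph.** Put $\zeta=L^{-3}$. For fixed $k$, the following hold with high probability.

1. The second eigenvalue of $P$ is at most $\rho+\zeta/2$.
2. Every $S$ with $0<|S|<n$ satisfies $m(S)-|S|\le C_0|S|/\ln(n/|S|)$, where $C_0=C_0(d)$.
3. For any fixed radius, all but $o(n)$ balls of that radius are trees.

Property 1 is Friedman's theorem [13], and Property 3 is standard [21].

Property 2 is trivial for $|S|>n/2$ if $C_0\ge d$. For $|S|=s\le n/2$, let $j=\lceil C_0s/\ln(n/s)\rceil$. We may assume $s+j\le ds/2$. In the configuration model, the expected number of such sets with at least $s+j$ edges is at most
$$\binom ns2^{ds}(2s/n)^{s+j}\le(e4^d)^s(s/n)^j\le(e4^d)^se^{-C_0s/2}(s/n)^{1/2}.$$
For large $C_0$, the sum over $s$ is $O(n^{-1/2})$. The model is simple with probability bounded away from zero [21], so Property 2 follows.

**The lower bound on $Q_k$.** Let $\ell=\log_qk-O(1)$ be the largest radius for which a ball in the $d$-regular tree has at most $k$ nodes. Let $\phi$ be the Perron vector of that ball, with Euclidean norm one. It is radial. On radial functions, the adjacency matrix acts as a path on $\ell+1$ nodes with weights $\sqrt d,\sqrt q,\dots,\sqrt q$. Its top eigenvalue is thus at least $2\sqrt q\cos(\pi/(\ell+2))$.

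Set $(v_x)_t=\phi(\operatorname{dist}(x,t))$ if the $\ell$-ball about $x$ is a tree, and $v_x=\mathbf e_x$ otherwise. This embedding has cardinality at most $k$. All but $o(n)$ of its communities are copies of $\phi$, and $\mathcal N(V)\le k^2/n$. Hence
$$Q_k\ge\rho\cos\frac\pi{\ell+2}-o_n(1),\qquad\text{where}\quad\rho\cos\frac\pi{\ell+2}=\rho-\kappa+O(L^{-3}).$$
Also, $Q_{\rm SDP}$ is at most the larger of zero and the second eigenvalue of $P$. Since $k$ is arbitrary, $Q_\infty$ and $Q_{\rm SDP}$ tend to $\rho$.

**The upper bound on $Q_k$.** For $f\ge0$, define
$$\eta(f)=(\rho+\zeta)\|f\|_2^2-\langle f,Pf\rangle+\|f\|_1^2.$$
The communities $f_t(x)=(v_x)_t$ of an embedding satisfy
$$\sum_t\eta(f_t)=\rho+\zeta-Q(V).\tag{9}$$
By Property 1, $\eta$ is the quadratic form of an operator with spectrum in $[\zeta/2,3]$ and eigenvalue $\rho+\zeta$ on constants. Consequently,
$$\|f\|_1^2+\|(P-\rho)f\|_2^2\le C\eta(f).\tag{10}$$
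Orient the edges as in Appendix D, and put
$$\Delta(f)=q^{-1/2}\sum_{x\to y}\mu_{xy}(\sqrt qf_x-f_y)^2.$$
Identity (8), with $A(z)=\sqrt qz^2$ and $B(z)=z^2/\sqrt q$, gives
$$\Delta(f)\le\eta(f)+\sqrt q\,\mathcal X(f).\tag{11}$$
The next lemma controls the effect of cycles in the level sets.

**Lemma 7.** *Assume Properties 1 and 2. For all $f\ge0$, $1\le s<2$ and $\varepsilon>0$,*
$$\Delta(f)\le C\eta(f),\qquad\|f\|_s\le\frac{C\sqrt{\eta(f)}}{2-s},\qquad\mathcal X(f)\le\varepsilon\eta(f)+C_\varepsilon\|f\|_1^2.$$
*The constants do not depend on $k$ or $n$.*

The proof is in Appendix F. Before applying Lemma 6, we remove the low values of $f$, so that the term $C_\varepsilon\|f\|_1^2$ becomes negligible.

Let $f\ne0$ take values in $[0,1]$, and put $F=f/\sqrt{\eta(f)}$. For $\ell\ge1$, Lemma 7 with $s=2-1/\ell$ gives
$$\|F\,1_{\{F\le e^\ell\}}\|_2^2\le e\|F\|_s^s\le C\ell^2.\tag{12}$$
Let $\chi(z)$ be $0$ for $\ln z\le L^{1/4}$, be $\pi/2$ for $\ln z\ge L^{1/2}$, and be affine in $\ln\ln z$ in between. Put
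$$f^{\rm lo}=f\cos\chi(F),\qquad f^{\rm hi}=f\sin\chi(F).$$
The triangle inequality gives $\|f^{\rm lo}\|_1^2+\|f^{\rm hi}\|_1^2\le\|f\|_1^2$. Expanding $\eta$ and using $1-\cos\theta\le\theta^2/2$, we get
$$\eta(f^{\rm lo})+\eta(f^{\rm hi})\le\eta(f)\Big(1+\sum_{x\to y}\mu_{xy}F_xF_y\big(\chi(F_y)-\chi(F_x)\big)^2\Big).\tag{13}$$

Let $\lambda(z)$ be the Lipschitz constant of $\chi$ on $[z,\infty)$ in the logarithmic variable. It vanishes for $\ln z\ge L^{1/2}$, and is always at most $C/(\ln L\cdot\max\{\ln z,L^{1/4}\})$. Since $\ln^2w\le w$ for $w\ge1$, each edge satisfies
$$F_xF_y\big(\chi(F_y)-\chi(F_x)\big)^2\le F_y^2\lambda(F_x)^2\le2\big(qF_x^2+(\sqrt qF_x-F_y)^2\big)\lambda(F_x)^2.$$
Thus the sum in (13) is at most $C\|F\lambda(F)\|_2^2+C\Delta(F)/\ln^2L$.

Split the nodes with $\lambda(F)>0$ into the range $\ln F\le L^{1/4}$ and $O(\ln L)$ ranges of the form $\ell<\ln F\le2\ell$. By (12), each range contributes $O(1/\ln^2L)$ to $\|F\lambda(F)\|_2^2$. Since $\Delta(F)\le C$ and $\eta(f^{\rm lo})\ge0$, we conclude that
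$$\eta(f^{\rm hi})\le(1+C/\ln L)\,\eta(f).\tag{14}$$

By (12), $\|f^{\rm lo}\|_2^2\le CL\eta(f)$. By (10) and Markov's inequality, $\nu(f^{\rm hi}>0)\le Ce^{-L^{1/4}}$. Hence
$$\|f^{\rm hi}\|_2^2\ge\|f\|_2^2-CL\eta(f),\qquad\|f^{\rm hi}\|_1^2\le Ce^{-L^{1/4}}\|f\|_2^2.\tag{15}$$

Now Lemmas 6 and 7, applied to $f^{\rm hi}$, give
$$(1+\sqrt q\,\varepsilon)\,\eta(f^{\rm hi})\ge(1-\delta_k)\kappa\|f^{\rm hi}\|_2^2-C_\varepsilon\|f^{\rm hi}\|_1^2-\frac{\delta_k\kappa}k\nu(f>0).$$
Insert (14) and (15), and note that $\kappa L\to0$ and $e^{-L^{1/4}}=o(\kappa)$. For fixed $\varepsilon$ and $k\to\infty$, uniformly in $f$ and $n$,
$$(1+\sqrt q\,\varepsilon+o(1))\,\eta(f)\ge(1-o(1))\kappa\|f\|_2^2-\frac{\delta_k\kappa}k\nu(f>0).$$

Sum this over the communities of any embedding of cardinality at most $k$. We have $\sum_t\|f_t\|_2^2=1$ and $\sum_t\nu(f_t>0)\le k$. Since $\zeta=o(\kappa)$ and $\varepsilon$ is arbitrary, (9) gives $Q_k\le\rho-(1-o(1))\kappa$. ∎

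## F Proof of Lemma 7

Write $Z=\eta(f)+\Delta(f)$, and let $j_x$ be the out-degree of $x$. Call $x$ *good* if $j_x=1$ and its outgoing edge $x\to y$ has $f_y\ge q^{1/4}f_x$. Let $\mathcal B$ be the set of all other nodes, which we call *bad*.

**Bad nodes carry little mass.** If $x\in\mathcal B$ and $j_x=1$, its outgoing edge has $(\sqrt qf_x-f_y)^2\ge cf_x^2$. If $j_x\ne1$, we bound $f_x$ using the identity
$$d\,((P-\rho)f)_x=(j_x-1)\Big(\sqrt q-\frac1{\sqrt q}\Big)f_x+\sum_{y:\,x\to y}(f_y-\sqrt qf_x)+\sum_{y:\,y\to x}\Big(f_y-\frac{f_x}{\sqrt q}\Big).$$
Squaring, summing over $\mathcal B$ and applying (10), we obtain
$$\|f1_{\mathcal B}\|_2^2\le CZ.\tag{16}$$

**Norms below two.** Give each oriented edge mass $1/n$, and compare the $L^s$ norms of the edge functions $f_y$ and $\sqrt qf_x$. By Hölder's inequality, their difference has norm at most $C\sqrt{\Delta(f)}$. A good node is the head of $q$ edges and the tail of one. With (16), this gives
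$$q^{1/s}\|f1_{\mathcal B^c}\|_s\le\sqrt q\,\|f1_{\mathcal B^c}\|_s+C\sqrt Z.$$
Since $q^{1/s}-\sqrt q\ge c(2-s)$, another use of (16) yields
$$\|f\|_s\le C\sqrt Z/(2-s).\tag{17}$$

**Cycles in a level set.** By homogeneity, assume $\|f\|_1=1$, so that $|S_\tau|\le n/\tau$. Fix a small $b>0$. Consider any $\tau\ge e^{1/b}$ with $m(S_\tau)>|S_\tau|$.

From the graph induced on $S_\tau$, repeatedly delete nodes of degree at most one, and then delete components that are cycles. The remaining set $K$ satisfies
$$h:=m(K)-|K|\ge m(S_\tau)-|S_\tau|>0.$$
It has minimum degree at least two, and at most $2h$ nodes of degree three or more. Removing these nodes and the bad nodes leaves at most $d(2h+|\mathcal B\cap S_\tau|)$ paths.

Every node on these paths is good. So each path is a union of at most two directed paths, along which $f$ grows by a factor of at least $q^{1/4}$ per step. Each path therefore has at most $Cb\ln\tau$ nodes with $\tau<f\le\tau^{1+b}$. As $b\ln\tau\ge1$, it follows that
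$$|K|\le|S_{\tau^{1+b}}|+Cb\ln\tau\,\big(h+|\mathcal B\cap S_\tau|\big).$$
Property 2 gives $h\le C_0|K|/\ln\tau$. For small $b$, the multiple of $h$ on the right can be absorbed, leaving
$$m(S_\tau)-|S_\tau|\le h\le|S_{\tau^{1+b}}|+Cb\,|\mathcal B\cap S_\tau|.$$

Integrate this against $2\tau\,d\tau/(dn)$, and use $\operatorname{exc}\le1$ for $\tau<e^{1/b}$. With $s=2/(1+b)$,
$$\mathcal X(f)\le e^{2/b}+\|f\|_s^s+Cb\|f1_{\mathcal B}\|_2^2.$$
By (17) and Young's inequality, $\|f\|_s^s\le bZ+C_b$. Using (16) and undoing the normalization gives
$$\mathcal X(f)\le CbZ+C_b\|f\|_1^2,\tag{18}$$
where $C$ does not depend on $b$.

Finally, (11) gives $Z\le2\eta(f)+\sqrt q\,\mathcal X(f)$. Applying (18) with one sufficiently small $b$, and then (10), yields $Z\le C\eta(f)$. This proves the first assertion. Substituting it into (17) proves the second. Substituting it into (18), with $b$ small in terms of $\varepsilon$, proves the third. ∎
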